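# When Is Gumbel Smoothing a Randomized Smoothing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable collision detection and differentiable combinatorial solvers both need a smooth surrogate for the support function of a polytope. Randomized smoothing perturbs the query point, whereas Gumbel smoothing perturbs the score of each vertex and has a closed form. We ask when the second is an instance of the first. We prove that a noise distribution reproduces Gumbel smoothing if and only if two conditions hold: the polytope is a Minkowski sum of simplices in which every sum of vertices is a vertex, and the noise acts on each summand as in the Gumbel-max trick. The result holds in every dimension, with no assumption on the noise. In $\mathbb R^3$, the convex meshes that qualify are the tetrahedra, the triangular prisms, the parallelepipeds, and an exceptional family with nine vertices. Among 0/1 polytopes, only products of simplices qualify, although general examples can have $n^{(1-o(1))n}$ vertices in dimension $n$.

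## 1 Introduction

The support function of a polytope is piecewise linear, so its classical Hessian carries no curvature information. One remedy is to average it over random perturbations of its argument [Berthet et al., 2020]. Another is to replace the maximum over vertices by a softmax. Montaut et al. [2023] use both for collision detection. Scheffler et al. [2026] express the Hessian of the first surrogate as a sum over mesh edges and report artifacts in the Hessian of the second. They remark that Gumbel smoothing is not a convolution with a fixed kernel, because its noise enters through the vertex scores.

Different noise mechanisms can nevertheless have the same mean. For a simplex, the Gumbel-max trick does provide a kernel [Gumbel, 1954, McFadden, 1974], and independent copies provide one for any product of simplices. This raises a question: *for which meshes is Gumbel smoothing a convolution, and with which kernels?*

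The closest earlier work follows two lines. The first fixes the simplex and asks which regularizers arise from additive noise [Hofbauer and Sandholm, 2002, Kim and Tewari, 2019], most recently for entmax [arXiv:2612.17151]. On a simplex, the mean of the maximizer determines its law, and hence the relevant law of the noise. This approach is unavailable for affinely dependent vertices. The second line, perturb-and-MAP, uses low-dimensional noise on structured sets to approximate Gibbs distributions and bound partition functions [Papandreou and Yuille, 2011, Hazan and Jaakkola, 2012]. To our knowledge, neither line characterizes exactness on general polytopes or gives an exact example beyond products of simplices.

Our work provides both. We characterize all pairs of a polytope and a noise distribution for which the two smoothings agree. We require only equality of means, or equivalently of Hessians, which is weaker than exact sampling. We then construct new examples and list all three-dimensional ones.

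Section 2 recalls the two smoothings. Section 3 states the characterization, Section 4 applies it, and Section 5 concludes. The appendices contain the proofs.

## 2 Background

### 2.1 Randomized smoothing

Let $A\subset\mathbb R^n$ be a polytope with vertex set $V(A)$ and support function $\sigma_A(x)=\max_{v\in V(A)}\langle v,x\rangle$. For almost every $x$, the gradient $\nabla\sigma_A(x)$ is the maximizing vertex. Randomized smoothing replaces it with $\mathbb E[\nabla\sigma_A(x+\omega)]$, where the law of $\omega$ does not depend on $x$. By Fubini's theorem, this is defined almost everywhere for any law.

### 2.2 Gumbel smoothing

Set
$$Z_A(x)=\sum_{v\in V(A)}e^{\langle v,x\rangle},\qquad F_A=\log Z_A .$$
If independent standard Gumbel variables are added to the scores $\langle v,x\rangle$, the maximizer has mean $\nabla F_A(x)$. We call $\omega$ a **kernel** for $A$ if
$$\nabla F_A(x)=\mathbb E[\nabla\sigma_A(x+\omega)]\quad\text{for almost every }x\in\mathbb R^n. \tag{1}$$

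Introducing a temperature $\tau$ only replaces $\omega$ by $\tau\omega$. Property (1) is preserved by translating $A$, and by $(A,\omega)\mapsto(LA,L^{-\top}\omega)$ for invertible $L$.

Property (1) is also equivalent to equality of the two smoothed Hessians as distributions. Equal Hessians make the two sides differ by a constant. That constant is zero, because both sides tend to $v$ when $x$ is translated to infinity in a direction exposing a vertex $v$.

## 3 Method

### 3.1 Characterization via Minkowski sums

A simplex $S$ with vertices $v_0,\dots,v_k$, $k\ge1$, is **admissible** for $\omega$ if
$$\big(\langle v_j-v_0,\omega\rangle\big)_{j=1}^k\ \overset{\text{law}}{=}\ (G_j-G_0)_{j=1}^k, \tag{2}$$
where the $G_j$ are independent standard Gumbel variables.

A Minkowski sum $A=S_1+\dots+S_r$ is **complete** if every sum of vertices, one from each summand, is a vertex of $A$. Equivalently, every such choice of vertices is exposed simultaneously by some direction. The sums are then distinct, so
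$$\sigma_A=\sum_i\sigma_{S_i},\qquad F_A=\sum_iF_{S_i}. \tag{3}$$

**Theorem 1.** *Let $A$ be a polytope of positive dimension and let $\omega$ be any random vector. Then $\omega$ is a kernel for $A$ if and only if $A$ is a complete sum of simplices admissible for $\omega$. Unless $A$ is a simplex, the summands can be taken of dimension less than $\dim A$.*

Sufficiency follows from (3) and the Gumbel-max trick. For necessity (Appendix A), we use a rational function $\rho_A$ that plays the role of the Laplace transform of $\nabla\sigma_A$. If $\rho_A=0$, then $\sigma_A$ is a signed sum of support functions of proper faces, and this forces $Z_A$ to factor. If $\rho_A\neq0$, we show that $A$ is a simplex. The main constraint in that case is that the moment generating function of $\omega$ has a convex domain, on whose boundary every edge vector of $A$ must lie.

### 3.2 Kernels beyond products

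The summands in Theorem 1 need not lie in independent subspaces.

**Proposition 1.** *Let $2\le k\le n$, let $r=n-k+1$, and let $T\subset\mathbb R$ have $k+1$ elements. The points*
$$\Big(t_1,\dots,t_r,\ \sum_it_i^2,\ \dots,\ \sum_it_i^k\Big),\qquad t\in T^r, \tag{4}$$
*are the $(k+1)^r$ vertices of an $n$-dimensional polytope that has a kernel.*

Polytopes of this form appear in Matschke et al. [2011], and complete sums were studied by Fukuda and Weibel [2007]. What is new here is the kernel. It is built from the coefficients of the polynomial that interpolates independent Gumbel variables on $T$.

### 3.3 Further analysis

**Corollary 1.** *For polytopes of dimension $n$ in $\mathbb R^n$:*

1. *A polytope has a symmetric kernel if and only if it is a parallelotope. No kernel is Gaussian.*
2. *The largest number of vertices of a polytope with a kernel is $n^{(1+o(1))n}$.*
3. *If $A$ has no kernel, there is $\varepsilon(A)>0$ such that, for every $\tau>0$ and every $\omega$,*
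$$\operatorname*{ess\,sup}_x\big\|\nabla F_A(x/\tau)-\mathbb E[\nabla\sigma_A(x+\omega)]\big\|\ge\varepsilon(A).$$

For comparison with the second statement, a product of simplices has at most $2^n$ vertices.

## 4 Applications

### 4.1 Differentiable collision detection

**Corollary 2.** *A three-dimensional polytope has a kernel if and only if it is an invertible affine image of a tetrahedron, a triangular prism, a cube, or*
$$\operatorname{conv}\{(s,\,t,\,s^2+t^2):s,t\in T\}\quad\text{for some }T\subset\mathbb R\text{ with }|T|=3. \tag{5}$$

The exceptional meshes (5) are $3\times3$ grids lifted to a paraboloid. The remark of Scheffler et al. [2026] therefore holds for every convex mesh with at least ten vertices, and ten is sharp. For the symmetric kernels they consider, its only exceptions are parallelepipeds.

### 4.2 Perturbed combinatorial optimizers

When $V(A)\subset\{0,1\}^n$, the vector $\nabla F_A(x)$ lists the marginals of a Gibbs distribution. A kernel would give an unbiased estimate of all of them from one call to a linear optimizer.

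**Corollary 3.** *A 0/1 polytope has a kernel if and only if it is a Cartesian product of simplices on disjoint blocks of coordinates.*

This excludes $k$-subsets for $2\le k\le n-2$, assignments of at least three items, and the marginal polytope of any Ising model with two adjacent edges. Correlating the coordinates of the noise does not help.

## 5 Conclusion

Gumbel smoothing is a randomized smoothing exactly when the partition function factors into simplex terms whose Gumbel laws can be realized by one random vector. Such factorizations extend well beyond products, but in three dimensions they stop at nine vertices.

**Limitations and future work.** First, for a general complete sum in dimension at least four, Theorem 1 reduces the existence of a kernel to the compatibility of the marginals (2). We do not give a finite test for that compatibility. Second, we require (1) on the whole space, with the softmax taken over extreme points only. Third, the gap $\varepsilon(A)$ comes from compactness and is not explicit.

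## A Proofs for Section 3.1

**Setting.** For a polytope $B$, let $H_B$ be the span of $B-B$, and let $B^u$ be the face maximizing $\langle u,\cdot\rangle$. Property (1) depends only on the projection of $\omega$ onto $H_A$, so we assume $\dim A=n$. For a simplex $S$ with vertices $v_j$, write $s\in H_S$ uniquely as $s=\sum_ja_j(s)v_j$ with $\sum_ja_j(s)=0$. Let $\omega$ be a kernel for $A$, let $\nu$ be the law of $-\omega$, and set
$$D=\{s:\mathbb E\,e^{\langle s,\omega\rangle}<\infty\}.$$
This set is convex by Hölder's inequality.

### A.1 Faces and exponential moments

**Lemma 1.** *A kernel for a polytope is a kernel for each of its faces. A regular hexagon has no kernel.*

*Proof.* As $t\to\infty$, we have $\nabla F_B(x+tu)\to\nabla F_{B^u}(x)$ and $\nabla\sigma_B(x+tu)\to\nabla\sigma_{B^u}(x)$, boundedly and almost everywhere. Pass to the limit in (1) as distributions.

A regular hexagon $B$ is a translate of the sum of three of its edges. By the first claim, a kernel would make $Z_B$ proportional to an exponential times the product of their three binomials. That product has seven distinct exponents, while $Z_B$ has six. □

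**Lemma 2.** *A random vector is a kernel for a simplex $S$ if and only if $S$ is admissible. In that case,*
$$D\cap H_S=\{s\in H_S:a_j(s)<1\text{ for all }j\}. \tag{6}$$
*Two admissible simplices with the same direction space are translates.*

*Proof.* By affine independence, (1) says that each vertex is the maximizer with its softmax probability. For $v_0$, this prescribes the joint distribution function of the left side of (2). The Gumbel-max trick shows that the law (2) gives the required probabilities for all vertices.

Under (2), $\langle s,\omega\rangle$ has the law of $\sum_ja_j(s)G_j$. Since $\mathbb Ee^{aG_j}$ is finite exactly when $a<1$, we obtain (6). The right side of (6) is a relatively open simplex. Its facets determine the forms $a_j$, and these determine $S$ up to translation. □

Every edge vector $\eta$ of $A$ therefore satisfies
$$D\cap\mathbb R\eta=(-1,1)\eta,\qquad \mathbb E\langle\eta,\omega\rangle=0,\qquad \operatorname{Var}\langle\eta,\omega\rangle=\pi^2/3. \tag{7}$$
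The edges span $\mathbb R^n$, so $\omega$ is centered and $0$ is interior to $D$. Call an affine function *supporting* if its linear part is at most $1$ on $D$.

**Lemma 3.** *For every admissible segment $[v,w]$, some supporting $\lambda$ has $\lambda(v)=1$ and $\lambda(w)=0$. For every supporting $\lambda$ and every admissible simplex $S$,*
$$\sum_{v\in V(S)}\big(\lambda(v)-\min_S\lambda\big)\le1. \tag{8}$$
*In particular, if $\lambda$ equals $1$ at a vertex $v$ of $S$ and $0$ at another, it vanishes at every vertex except $v$.*

*Proof.* For the first claim, separate $v-w\notin D$ from $D$ and normalize, using $0\in\operatorname{int}D$. For the second, let $v_i$ minimize $\lambda$. By (6), the vector $\sum_j(v_j-v_i)$ lies in the closure of $D$, which gives (8). The last claim follows from (8). □

### A.2 The cone transform

We use the classical exponential valuation of cones [Barvinok, 2008]. Let $U$ be the set of outer unit facet normals of $A$, let $\Pi(s)=\prod_{u\in U}\langle u,s\rangle$, and let $N_v$ be the normal cone at $v$. Define
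$$R_v(s)=\int_{N_v}e^{-\langle s,x\rangle}dx,\qquad \rho_A(s)=\sum_{v\in V(A)}v\,R_v(s),$$
where each $R_v$ is extended from its domain of convergence as a rational function. For a facet $B$, we compute $\rho_B$ inside $H_B$.

**Lemma 4.**

1. *The function $\rho_A$ is homogeneous of degree $-n$ and invariant under translation of $A$. The vector $q=\Pi\rho_A$ is polynomial, and*
$$\Pi(\partial)\nabla\sigma_A=q(\partial)\delta_0,\qquad \Pi(\partial)\nabla F_A=q(\partial)\nu. \tag{9}$$
2. *For $n\ge2$, the pole of $\rho_A$ along $u^\perp$, $u\in U$, is at most simple. The restriction of $\langle u,s\rangle\rho_A(s)$ to $u^\perp$ is $\rho_{A^u}-\rho_{A^{-u}}$, where the second term is omitted if $A^{-u}$ is not a facet.*
3. *For a simplex, $\rho_S(s)=c\,s/\prod_ja_j(s)$ with $c\ne0$.*

*Proof.* Triangulate each $N_v$ using its extreme rays, which belong to $U$. A cone $C$ with independent generators $u_1,\dots,u_n$ has transform $|\det(u_i)|/\prod_i\langle u_i,s\rangle$, and
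$$\partial_{u_1}\cdots\partial_{u_n}\mathbf 1_C=|\det(u_i)|\,\delta_0 .$$
Hence $\Pi(\partial)\mathbf 1_{N_v}=(\Pi R_v)(\partial)\delta_0$. Since $\sum_v\mathbf 1_{N_v}=1$ almost everywhere, we get $\sum_vR_v=0$, which is translation invariance. Since $\nabla\sigma_A=\sum_vv\mathbf 1_{N_v}$, we get the first identity in (9). Convolving with $\nu$ gives the second.

Only cones having $u$ or $-u$ as a generator contribute a pole along $u^\perp$, and that pole is simple. For $v\in A^u$, the cones of $N_v$ with generator $u$ project onto a triangulation of the normal cone of $A^u$ at $v$ within $u^\perp$. The projection preserves their determinants. The same holds for $-u$, with the opposite sign, which proves the second claim.

For a simplex, integration in the coordinates $\langle v_j-v_i,x\rangle$, $i\ne j$, gives $R_{v_j}=c/\prod_{i\ne j}a_i$. The constant is nonzero and depends only on the dimension and volume of $S$. Summing gives the third claim. □

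### A.3 Vanishing transform

**Proposition 2.** *Assume Theorem 1 in dimensions below $n$. If $\rho_A=0$, then $A$ is a complete sum of admissible simplices of dimension less than $n$.*

*Proof. Step 1: reduction to faces.* Write $T_hf=f(\cdot+h)$. Since $T_{tu}-1=\int_0^tT_{ru}\partial_u\,dr$, identity (9) gives
$$\prod_{u\in U}(1-T_{t_uu})\,\nabla\sigma_A=0\qquad\text{for all }(t_u).$$
Expand the product and send the $t_u$ to infinity one at a time. As in Lemma 1, this yields $\nabla\sigma_A=\sum_B\epsilon_B\nabla\sigma_B$, with integer coefficients and proper faces $B$. Averaging over $\omega$ and using Lemma 1 gives $\nabla F_A=\sum_B\epsilon_B\nabla F_B$.

Apply Theorem 1 and (3) to the faces of positive dimension, and group translates. We obtain
$$Z_A(z)=Ce^{\langle b,z\rangle}\prod_SZ_S(z)^{m_S}, \tag{10}$$
where $C>0$, $b\in\mathbb R^n$ and $m_S\in\mathbb Z$. The simplices $S$ are admissible, have dimension less than $n$, and are pairwise not translates. The identity extends meromorphically to $\mathbb C^n$.

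*Step 2: the exponents are nonnegative.* The complex zero set of $Z_S$ is a nonempty smooth hypersurface, with normal $\sum_je^{\langle v_j,z\rangle}v_j$. On a relatively open piece, the ratios $y_j=e^{\langle v_j-v_0,z\rangle}$ fill a relatively open subset of $\{1+\sum_{j\ge1}y_j=0\}$. The normals on that piece therefore span the complexification of $H_S$.

Suppose $m_S<0$. Since $Z_A$ is entire, the zero set of $Z_S$ is covered by those of the finitely many $Z_{S'}$ with $m_{S'}>0$. It thus shares an open piece with one of them. Then $H_S=H_{S'}$, and Lemma 2 makes $S$ and $S'$ translates, a contradiction.

*Step 3: completeness.* List the simplices with multiplicity and absorb $b$ into one of them. Distinct exponentials are linearly independent, and all coefficients in (10) are positive. Hence the set of sums of vertices is exactly $V(A)$. □

### A.4 Nonvanishing transform

**Normalization.** Suppose $\rho_A\ne0$. Then $\omega$ has nonsingular covariance. Otherwise, $\nu$ is supported on a hyperplane, and the analytic function $q(\partial)\nu$ in (9) vanishes identically. Taking Fourier transforms near zero would give $q=0$.

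A linear change of variables preserves $\rho_A\neq0$, so we may assume $\operatorname{Cov}\omega=(\pi^2/3)I$. By (7), *every admissible segment then has length one*.

The planar argument below is a real-variable form of the pole analysis of Mellin transforms [Nilsson and Passare, 2013].

**Proposition 3.** *If $n=2$ and $\rho_A\ne0$, then $A$ is a triangle.*

*Proof.* Let $A$ have $m$ edges. If $m=4$, it is a rhombus. Then $\Pi(\partial)$ annihilates the support function of each of its two summands, so $\rho_A=0$. We may therefore suppose $m\ge5$ and seek a contradiction.

*Step 1: expansion along an edge normal.* Place the origin at the midpoint of an edge with vector $\eta$ and outer normal $u$, and write $x=tu+y\eta$. Let $g>0$ be the least distance from the line of this edge to another vertex. By convexity, it can be attained only at the two neighboring vertices. Write those that attain it as $-gu+\beta\eta$. As $t\to\infty$,
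$$F_A=\log\big(2\cosh\tfrac y2\big)+e^{-gt}k(y)+o(e^{-gt}),\qquad k(y)=\frac{\sum_\beta e^{\beta y}}{2\cosh(y/2)},$$
locally uniformly in $y$ and with all derivatives. Thus $\Psi=\Pi(\partial)F_A$ satisfies
$$e^{gt}\Psi(tu+y\eta)\to\psi(y):=p(\partial_y)k(y),\qquad p(z)=\prod_{u'\in U}\langle u',z\eta-gu\rangle, \tag{11}$$
and $p$ is a nonzero polynomial.

The field $q(\partial)\delta_0$ is a gradient, so $s_1q_2=s_2q_1$. Hence $q(s)=sQ(s)$, with $Q$ a homogeneous polynomial of degree $m-3$. By (9), $\Psi-Q(\partial)\nu$ is constant. Both terms tend to zero as distributions under translation along $tu$, so
$$\Psi=Q(\partial)\nu. \tag{12}$$

*Step 2: reduction to the regular pentagon.* Let $\theta,\theta'$ be the exterior angles at the ends of the edge, so that $g=\min(\sin\theta,\sin\theta')$. Call the edge *special* if $\theta+\theta'=\pi$. We claim that a nonspecial edge satisfies
$$|\langle u,\eta'\rangle|\le g\quad\text{for every edge vector }\eta'. \tag{13}$$

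If (13) fails, (7) provides $s\in D$ with $\langle u,s\rangle<-g$. Markov's inequality then gives $\mathbb P(\|\omega+tu\|\le C)=o(e^{-gt})$ for every fixed $C$. Testing (12) against translates of compactly supported smooth functions, and using (11), we find $\psi=0$.

So $k$ solves a nonzero constant-coefficient differential equation and extends to an entire function. Its numerator must vanish at $y=i\pi$. This requires two values of $\beta$ that differ by an odd integer. The two corresponding vertices are joined by three noncollinear unit edges, so their distance is less than three and equals one. The two adjacent edges are then parallel, and the edge is special. This proves the claim.

For a nonspecial edge, (13) gives $\sin\theta=\sin\theta'$, hence $\theta=\theta'$. There is at most one special edge. Indeed, two disjoint special edges would exhaust the total angle $2\pi$, and two adjacent ones would produce four consecutive edges $\eta,\eta',-\eta,-\eta'$. Either case forces $m=4$.

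All exterior angles are therefore equal, so $A$ is regular and has no special edge. Now (13) gives $\sin(4\pi/m)\le\sin(2\pi/m)$, so $m\le6$. Lemma 1 excludes $m=6$.

*Step 3: the regular pentagon.* Here $Q$ is a quadratic form invariant under rotation by $72^\circ$, so $Q(\partial)$ is a multiple of the Laplacian. Put $\varphi=(1+\sqrt5)/2$ and $\kappa=\cos72^\circ=(\varphi-1)/2$, and note that $g=\sin72^\circ$.

At a vertex $v$ with outgoing edges $\eta_1,\eta_2$, set $x_i=\langle\eta_i,x\rangle$. Then
$$e^{-\langle v,x\rangle}Z_A=1+e^{x_1}+e^{x_2}+e^{x_1+\varphi x_2}+e^{\varphi x_1+x_2}.$$
On $N_v=\{x_1,x_2\le0\}$, the logarithm of this expression equals $\log(1+e^{x_1})+\log(1+e^{x_2})$ up to a remainder that is $O(e^{x_1+x_2})$ with all derivatives. The operator $\Pi(\partial)$ annihilates the two displayed logarithms. Writing $u_1,u_2\in U$ for the generators of $N_v$, we obtain
$$|\Psi(\alpha_1u_1+\alpha_2u_2)|\le Ce^{-g(\alpha_1+\alpha_2)},\qquad\alpha_1,\alpha_2\ge0. \tag{14}$$

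Consequently,
$$J(\gamma)=\iint\Psi(tu+y\eta)\,e^{\gamma(t+iy)}\,dt\,dy$$
is holomorphic for $|\gamma|<g$. For small $\gamma$, it vanishes by (12), because the weight is harmonic and $\nu$ has exponential moments near zero. Hence $J\equiv0$.

Now let $\gamma\uparrow g$. By (14), the three normal cones that do not contain $u$ make a bounded contribution to $J$. On the other two, (14) gives $e^{gt}|\Psi|\le Ce^{-(1-\kappa)|y|}$. Substitute $t=r/(g-\gamma)$ and use (11) with dominated convergence:
$$0=\lim_{\gamma\uparrow g}(g-\gamma)J(\gamma)=\int\psi(y)e^{igy}dy. \tag{15}$$

For the pentagon, $\beta=\pm\varphi/2$. With $b=\tfrac12-\kappa\in(0,\tfrac12)$, this gives
$$k(y)=2\cosh(\kappa y)-\frac{\cosh(by)}{\cosh(y/2)}.$$
The vectors $\pm\kappa\eta-gu$ are edge vectors, so $p(\pm\kappa)=0$ and the first term does not contribute to $\psi$. Using $\int e^{zy}/\cosh(y/2)\,dy=2\pi/\cos(\pi z)$ for $|\operatorname{Re}z|<\frac12$, the integral in (15) equals
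$$-p(-ig)\,\operatorname{Re}\frac{2\pi}{\cos\pi(b+ig)}.$$
But $|p(-ig)|=g^5$, and $\operatorname{Re}\cos\pi(b+ig)=\cos(\pi b)\cosh(\pi g)>0$. The integral is nonzero, which contradicts (15). □

**Proposition 4.** *In every dimension, if $A$ has a kernel and $\rho_A\ne0$, then $A$ is a simplex.*

*Proof.* We use induction on $n$. The case $n=1$ is immediate and $n=2$ is Proposition 3. Let $n\ge3$.

*Step 1: poles come from simplices.* Being nonzero and of negative degree, $\rho_A$ has a pole along some hyperplane. For each such hyperplane, Lemma 4 provides a parallel facet $S$ with $\rho_S\ne0$. By Lemma 1 and induction, $S$ is an admissible simplex. If the opposite face were also a facet with nonzero transform, it would be a translate of $S$ by Lemma 2, and the residue would vanish. The residue is therefore $\pm\rho_S$. Let $\mathcal S$ be the set of all translates of these facets.

*Step 2: attaching simplices.* Let $S\in\mathcal S$ and let $E$ be a facet of $S$. We claim that $E$ is also a facet of some $S'\in\mathcal S$ with $H_{S'}\ne H_S$.

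By Lemma 4, the residue $\pm\rho_S$ is singular along $H_E$. A residue is regular away from the other pole hyperplanes, so $H_E\subset H_{S'}$ for some $S'\in\mathcal S$ with $H_{S'}\neq H_S$.

Apply (6) to both $E$ and $S'$. The $n-1$ facet forms $a_j^E$ of $D\cap H_E$ must occur among the restrictions of the $n$ forms $a_i^{S'}$. Both families sum to zero, so the remaining form vanishes on $H_E$. Thus $S'$ has a facet with direction space $H_E$. That facet is a translate of $E$ by Lemma 2, and translating $S'$ proves the claim.

*Step 3: the attached simplices close up.* Fix $S\in\mathcal S$ and attach one simplex along each of its facets as in Step 2. We show that they all have the same new vertex.

Take two vertices $w_0,w_1$ of $S$, and let $Y$ be the set of its other $n-2\ge1$ vertices. Let $w_2$ and $w_{-1}$ be the new vertices that replace $w_0$ and $w_1$, respectively. One further attachment gives a vertex $w_3$ such that
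$$S_i=\operatorname{conv}(Y\cup\{w_i,w_{i+1}\}),\qquad i=-1,0,1,2,$$
belong to $\mathcal S$, with consecutive ones spanning different hyperplanes. In particular, $w_{i+1}\ne w_{i-1}$.

For each $y\in Y$, choose a supporting $\lambda_y$ with $\lambda_y(y)=1$ and $\lambda_y(w_0)=0$. Applying Lemma 3 along the chain shows that $\lambda_y$ vanishes on $Y\setminus\{y\}$ and on all the $w_i$. These $n-2$ functions have independent linear parts, so the $w_i$ lie in a two-dimensional plane.

The $w_i$ are at distance one from a point $y\in Y$, so they lie on a circle. Consecutive points are at distance one and never backtrack. They thus advance by a fixed angle $\theta\in(0,\pi)$, which gives
$$w_{i+2}=w_{i-1}+c\,(w_{i+1}-w_i)\quad(i=0,1),\qquad c=1+2\cos\theta>-1. \tag{16}$$

Now choose a supporting $\lambda$ with $\lambda(w_0)=1$ and $\lambda(y)=0$. Lemma 3 gives $\lambda(w_{\pm1})=0$, and (16) gives
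$$\lambda(w_2)=-c,\qquad\lambda(w_3)=1-c^2.$$
Inequality (8) on the segment $[y,w_2]$ yields $c\le1$. On the triangle $\operatorname{conv}\{y,w_2,w_3\}$, the left side of (8) equals $1+c(2-c)$ if $0<c\le1$, and $1+|c|(1-|c|)$ if $-1<c<0$. Both values exceed one. Hence $c=0$ and $w_2=w_{-1}$.

We obtain an $n$-simplex $\Delta=\operatorname{conv}\{d_0,\dots,d_n\}$ whose facets all belong to $\mathcal S$. It is regular, with unit edges.

*Step 4: every edge vector of $A$ is an edge vector of $\Delta$.* Use the coordinates $a_0,\dots,a_n$ of $\Delta$, in which $\|s\|^2=\frac12\sum_ja_j^2$. The vertices of the polytope
$$\Big\{\textstyle\sum_ja_j=0,\ \ -(n-1)\le a_j\le1\text{ for all }j\Big\}$$
are the permutations of $(1,\dots,1,0,-(n-1))$. They lie in the closure of $D$, by (6) applied to the facets of $\Delta$. The interior of this polytope therefore lies in $D$.

An edge vector $\eta$ of $A$ has $\sum_ja_j^2=2$, so $|a_j|<2\le n-1$. Since $\pm\eta\notin D$, one coordinate is at least $1$ and another is at most $-1$. Hence $\eta=d_i-d_j$ for some $i\ne j$.

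*Step 5: counting vertices.* We use the greedy description of such polytopes [Edmonds, 1970]. Put $x_j=\langle d_j,x\rangle$. By Step 4, the maximizing vertex of $A$ depends only on the decreasing order of the $x_j$. Let
$$f(I)=\max_{v\in A}\sum_{j\in I}a_j(v).$$
The vertex of an ordering attains $f(I)$ for each initial segment $I$. Swapping two consecutive indices $i,j$ that follow $I$ therefore moves this vertex by $L_{ij}(I)(d_j-d_i)$, where
$$L_{ij}(I)=f(I\cup i)+f(I\cup j)-f(I\cup\{i,j\})-f(I)\ge0.$$
The two vertices are equal or adjacent, so $L_{ij}(I)\in\{0,1\}$.

For distinct $i,j,k\notin I$, the difference $\ell=L_{ij}(I)-L_{ij}(I\cup k)$ is symmetric in $i,j,k$. The six orderings of these indices immediately after $I$, with the rest of the order fixed, give the vertices of a face of $A$. If $\ell=-1$, this face is a translate of $-\operatorname{conv}\{d_i,d_j,d_k\}$. That contradicts Lemma 2, since $\operatorname{conv}\{d_i,d_j,d_k\}$ is admissible. Thus $L_{ij}(I)$ is nonincreasing in $I$.

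Each $d_i-d_j$ occurs as an edge vector of $A$, because the facets of $\Delta$ belong to $\mathcal S$. Hence $L_{ij}(\emptyset)=1$ for all $i\ne j$. If some $L_{ij}(\{k\})$ were also $1$, the corresponding face would be a regular hexagon, contradicting Lemma 1. So $L_{ij}(I)=0$ for every nonempty $I$.

The vertex of an ordering thus depends only on its first index. Therefore $A$ has at most $n+1$ vertices and is a simplex. □

**Proof of Theorem 1.** Sufficiency follows from Lemma 2 and (3). For necessity, use induction on $n$, starting from segments. If $\rho_A=0$, apply Proposition 2. Otherwise, $A$ is a simplex by Proposition 4, and it is admissible by Lemma 2. □

## B Proofs for Sections 3.2, 3.3 and 4

**Proof of Proposition 1.** Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and set
$$S_i=\operatorname{conv}\{(te_i,t^2,\dots,t^k):t\in T\}.$$
By the Vandermonde determinant, each $S_i$ is a $k$-simplex, and their direction spaces span $\mathbb R^n$. The direction $(2t_1,\dots,2t_r,-1,0,\dots,0)$ gives the scores $2t_it-t^2$ on $S_i$, which are uniquely maximized at $t=t_i$. The sum is therefore complete, with vertices (4).

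Let $c_0+c_1t+\dots+c_kt^k$ interpolate independent standard Gumbel variables $(G_t)_{t\in T}$. Given $(c_2,\dots,c_k)$, draw $c_1^{(1)},\dots,c_1^{(r)}$ independently from the conditional law of $c_1$, and set
$$\omega=(c_1^{(1)},\dots,c_1^{(r)},c_2,\dots,c_k).$$
On each $S_i$, the vertex scores of $\omega$ have the law of $(G_t-c_0)_{t\in T}$. Every $S_i$ is thus admissible, and Theorem 1 applies. □

**Lemma 5.** *Let $S_1+\dots+S_r$ be a complete sum of simplices in $\mathbb R^n$. Suppose that $s_i\in H_{S_i}$ sum to zero and that each $s_i$ has at most one negative coordinate $a_j(s_i)$. Then all $s_i$ vanish. In particular, edge vectors chosen from distinct summands are linearly independent, and $r\le n$.*

*Proof.* In each $S_i$, choose the vertex with negative coordinate, or any vertex if $s_i=0$. Let $x$ expose all the chosen vertices. Then $\langle s_i,x\rangle<0$ whenever $s_i\ne0$, so all $s_i$ vanish. Every multiple of an edge vector has at most one negative coordinate, which gives the last claim. □

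**Proof of Corollary 1.** (1) For a symmetric kernel, $D=-D$. The simplex (6) is centrally symmetric only in dimension one, so all summands are segments. They are independent by Lemma 5. Conversely, independent logistic coordinates form a symmetric kernel for the unit cube. A Gaussian has $D=\mathbb R^n$, which contradicts (7).

(2) Theorem 1 and Lemma 5 give at most $(n+1)^n$ vertices. Proposition 1 with $k=\lceil n/\log n\rceil$ gives $n^{(1-o(1))n}$.

(3) By scaling, take $\tau=1$. Suppose the error tends to zero along a sequence $\omega_l$. The limit in Lemma 1 transfers the error bound to each edge, so $\langle\eta,\omega_l\rangle$ converges in law to a logistic variable for every edge vector $\eta$. The edges span $\mathbb R^n$, so the sequence is tight.

For a test function $\chi$, the map $w\mapsto\int\chi(x)\nabla\sigma_A(x+w)\,dx$ is bounded and continuous. Any subsequential limit in law is therefore a kernel, a contradiction. □

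**Proof of Corollary 2.** The listed polytopes have kernels, by independent Gumbel noise on the factors or by Proposition 1 with $k=2$.

Conversely, suppose that $A$ has a kernel and is not a tetrahedron. By Theorem 1 and Lemma 5, it is a complete sum of two or three segments or triangles.

Suppose there are three summands and one is a triangle. Its plane and one edge from each other summand satisfy a nontrivial linear relation. After a global change of sign, the triangle's component has at most one negative coordinate. This contradicts Lemma 5, so three summands give a parallelepiped. A triangle and a segment give a prism.

It remains to treat two triangles whose planes meet in a line $\mathbb Rs$. Let $a,b\in\mathbb R^3$ be the coordinates of $s$ in the two triangles. Computing $D\cap\mathbb Rs$ by (6) gives $\max a=\max b$ and $\min a=\min b$. Both vectors sum to zero, so $a=b$ after relabeling. No entry of $a$ is zero, since otherwise the relation $s+(-s)=0$ would contradict Lemma 5.

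Choose a nonconstant $(t_0,t_1,t_2)$ with $\sum_ja_jt_j=0$. Then $a$ is proportional to $(t_1-t_2,\,t_2-t_0,\,t_0-t_1)$, so the $t_j$ are distinct. Map the $j$th vertices of the two triangles to $(t_j,0,t_j^2)$ and $(0,t_j,t_j^2)$, respectively. The linear parts of these affine maps agree on $s$, and their images span $\mathbb R^3$. They combine into a linear isomorphism that takes $A$ to a translate of (5). □

**Proof of Corollary 3.** If a coordinate varied on two summands of a complete sum, it would take at least three values on $V(A)$. For a 0/1 polytope, the summands therefore vary on disjoint blocks of coordinates, and the sum is a Cartesian product. The converse follows from independent Gumbel noise on the factors. □

**Examples in Section 4.2.** By Lemma 1, it suffices to find a face with no kernel. The $k$-subset polytope has an octahedral face, which Corollary 2 excludes. A $d$-dimensional product of simplices has either $d+1$ or at least $2d$ vertices. Assignments of three items form a face of dimension four with six vertices. Three connected binary variables of an Ising model, with all others set to zero, form a face of dimension five or six with eight vertices. Corollary 3 excludes both.
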